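\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\centerline{\large\bf A SHORT PROOF OF FUNCTIONAL ASYMPTOTIC NORMALITY}
\vspace{2pt}
\centerline{\large\bf FOR LOCAL LINEAR REGRESSION WITH FUNCTIONAL DATA}
\vspace{.4cm}
\centerline{Claude. Autonomous unpublished manuscript}
\vspace{.3cm}

\begin{quotation}\small
\noindent{\it Abstract:}
Degras (2011) showed that the local linear estimator of the mean of discretely observed random functions is asymptotically normal in the space of continuous functions. We give a short proof that quotes only the multivariate central limit theorem and the standard criterion for weak convergence in that space. It uses no functional central limit theorem, symmetrization, entropy integral or expansion of the weights. It also bounds the uniform distance between the estimator and the mean of the fully observed curves. In dimension two the original statement omits a coordinatewise condition on the bandwidth, which its proof tacitly uses. We state the condition and show that the theorem is false if it is dropped.
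\end{quotation}

\section*{1. Introduction}

A simultaneous confidence band for an unknown function requires the law of the largest estimation error over the domain. With functional data, where $n$ random curves are recorded with noise at $p$ common points, this law is usually approximated through a central limit theorem (CLT) in the supremum norm.

For the local linear estimator such a CLT is Theorem 1 of Degras (2011), which builds on Degras (2009). Its proof expands the local moments of the design to bound the weights. It then checks the five conditions of the functional CLT of Pollard (1990) for the triangular array of smoothed curves. Finally it removes the measurement errors with Dudley's entropy bound and Borell's inequality. Berger, Hermann and Holzmann (2023) extend the theorem to general linear smoothers in any dimension, again treating the errors with Dudley's bound. For splines, Cao, Yang and Todem (2012) compare the estimator with the mean of the fully observed curves.

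The closest earlier work, and the simplest approach that we know of, is that of Wilk and Holzmann (2026, Section 3.2). In a univariate two-sample problem they view the smoother as an operator acting on the normalized mean of the curves, which disposes of the triangular array. Their argument takes two results as inputs. One is the CLT for the unsmoothed curves, which for H\"older paths is the theorem of Jain and Marcus (1975). The other is the lemma of Berger et al.\ (2023) on local polynomial weights.

We also reduce the problem to the unsmoothed mean, and claim no credit for that step. Our contribution is to replace everything behind the reduction by three direct arguments, each a paragraph or two long. The weights are bounded by counting the design points in one box. The unsmoothed mean is controlled with the inequality $e^{u-u^2}\le 1+u+u^2$, which yields exponential bounds from second moments. The errors are controlled on a single grid. Neither of the two inputs above is assumed.

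Section 2 describes the model and Section 3 states the theorem. Section 4 explains why the bivariate statement needs a correction. Section 5 compares the proof with earlier ones and gives the origin of its tools. The whole proof is in the Appendix.

\section*{2. Model and estimator}

Let $D=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm on $\mathbb{R}^d$; another norm would only change constants. The observations are
\begin{equation}\label{model}
Y_{ij}=\mu(x_j)+Z_i(x_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
where $p=p(n)\to\infty$ and the $Z_i$ are independent copies of a centered, square integrable process $Z$ on $D$ with covariance function $R$. The assumptions, with their labels, are those of Degras (2011).

\begin{itemize}
\item[(A.1)] The partial derivatives of $\mu$ of order at most two exist and are bounded on $D$.
\item[(A.2)] For some $\beta>0$ and some random variable $M$ with $\E M^2<\infty$, almost surely $|Z(x)-Z(y)|\le M\|x-y\|^\beta$ for all $x,y\in D$.
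\item[(A.3)] The design is a product of $d$ univariate grids, so that $p=p_1\cdots p_d$. The $k$th grid consists of the quantiles of orders $(l-\frac12)/p_k$, $1\le l\le p_k$, of a positive continuous density $f_k$ on $[0,1]$.
\item[(A.4)] $n/\min_k p_k^4\to0$ and $n^{1/(4d)}(\log p)/p\to0$.
\item[(A.5)] The error vectors $\varepsilon_i=(\varepsilon_{ij})_{j\le p}$ are i.i.d.\ $N_p(0,\mathbf V)$ and independent of the $Z_i$. The largest eigenvalue of $\mathbf V$ is bounded in $n$ and $p$.
\end{itemize}

The kernel $K:\mathbb{R}^d\to[0,\infty)$ is Lipschitz, vanishes outside $[-1,1]^d$ and has $K(0)>0$. For a bandwidth $h=(h_1,\dots,h_d)$ and a point $x\in D$ put, with componentwise division,
\[
N=ph_1\cdots h_d,\qquad u_j=\frac{x_j-x}{h},\qquad v_j=\binom{1}{u_j},\qquad
\mathbf B(x)=\frac1N\sum_{j=1}^pK(u_j)\,v_jv_j^\top .
\]
Let $\overline Y_j=n^{-1}\sum_iY_{ij}$. The local linear estimator $\widehat\mu(x)$ is the first coordinate of the vector $b\in\mathbb{R}^{d+1}$ that minimizes $\sum_jK(u_j)(\overline Y_j-b^\top v_j)^2$. When $\mathbf B(x)$ is invertible, the normal equations give
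\begin{equation}\label{weights}
\widehat\mu(x)=\sum_{j=1}^pW_j(x)\overline Y_j,\qquad
W_j(x)=\frac1N\,e_1^\top\mathbf B(x)^{-1}K(u_j)v_j,
\end{equation}
where $e_1=(1,0,\dots,0)^\top$.

To fit a slope in every direction, the smoothing window must span several grid steps in every direction. Let $f_{\min}$ and $f_{\max}$ be the smallest and largest values of the $f_k$, and fix $r\in(0,\frac12]$ such that $K\ge K(0)/2$ on $[-r,r]^d$. The condition we use is
\begin{equation}\label{window}
\min_{1\le k\le d}p_kh_k\ \ge\ \kappa:=\frac{8}{rf_{\min}} .
\end{equation}

\section*{3. Functional asymptotic normality}

The space $C(D)$ carries the supremum norm $\|\cdot\|_\infty$, and $\mathcal G(0,R)$ is the centered Gaussian process with covariance $R$. Set
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i .
\]

\begin{theorem}\label{main}
In model \eqref{model}, let (A.1)--(A.5) hold and let $h=h(n,p)$ satisfy $n\|h\|^4\to0$ and $N/\log p\to\infty$. If $d\ge2$, let \eqref{window} hold for large $n$. Then $\sqrt n(\widehat\mu-\mu)$ converges weakly in $C(D)$ to $\mathcal G(0,R)$. Moreover, for some constant $C$ and all large $n$, the estimator is defined on all of $D$ and
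\begin{equation}\label{bound}
\E\big\|\sqrt n(\widehat\mu-\mu)-S_n\big\|_\infty\le
C\left(\sqrt n\,\|h\|^2+\|h\|^\beta\sqrt{\log\frac1{\|h\|}}+\sqrt{\frac{\log p}{N}}\right).
\end{equation}
\end{theorem}

\noindent{\it Remarks.}
\begin{enumerate}
\item {\it The univariate case.} For $d=1$ the hypotheses are those of Degras (2011, Theorem 1). Condition \eqref{window} holds automatically because $ph=N\to\infty$.

\item {\it The bivariate case.} For $d=2$, condition \eqref{window} is automatic if $p_1h_1$ and $p_2h_2$ have the same order. It is absent from the original statement, which is false as it stands (Section 4). Berger et al.\ (2023) impose the same kind of condition on a scalar bandwidth.

No case covered by the original proof is lost. That proof rests on the bounds $|W_j(x)|\le C/N$ and $|W_j(x)-W_j(y)|\le CN^{-1}\|(x-y)/h\|$, asserted for $d=2$ in Remark 1 of its Appendix. We use \eqref{window} only to obtain Lemma \ref{lemW}, whose conclusions also follow from these two bounds. Indeed, if $\widehat\mu(0)$ is defined then $p_kh_k\ge1/(2f_{\max})$. Hence $1/h_k\le Cp$, and at most $\prod_k(2f_{\max}p_kh_k+1)\le CN$ weights are nonzero at any point.

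\item {\it Unused assumptions.} The proof needs neither (A.4) nor the independence of the errors from the $Z_i$. Continuity of the $f_k$ serves only to give $0<f_{\min}\le f_{\max}<\infty$.
\end{enumerate}

\section*{4. A bivariate counterexample}

This section is not used in the proof. It shows that without \eqref{window} the conclusion can fail even when $\widehat\mu$ is defined everywhere.

Take $d=2$, uniform design densities, $\mu=0$ and $\mathbf V=\mathbf I$. Let $Z$ be constant in $x$ and standard normal, so that $R\equiv1$. With $q=2n+1$ and $\tau=q^{-2}$, set
\begin{gather*}
p_1=p_2=q,\qquad h_1=\frac{3}{2q(1-\tau)},\qquad h_2=n^{-1/2},\\
K(s,t)=(1-|s|-|t|)_++(1-|s|)_+^2(1-|t|)_+ .
\end{gather*}
The kernel is Lipschitz and is positive exactly on $(-1,1)^2$. Assumptions (A.1)--(A.5) hold, $n\|h\|^4\to0$, and $N\sim3\sqrt n$, so that $N/\log p\to\infty$. Both bandwidths exceed $3/(2q)$. Every open window therefore contains a $2\times2$ block of design points, and $\mathbf B(x)$ is always invertible.

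At $x^*=(0,\frac12)$ the window meets two columns of the design, with abscissas $1/(2q)$ and $3/(2q)$. The weights reproduce affine functions, so their totals over these columns are $3/2$ and $-1/2$. By symmetry in $t$ the last entry of $e_1^\top\mathbf B(x^*)^{-1}$ is zero. Within a column, $W_j(x^*)$ is thus proportional to $K(u_j)$.

In the second column $s=1-\tau$, and the values of $t$ are spaced by more than $\tau$. The kernel is at least $\tau$ at the design point with $t=0$, while its other values in that column add up to at most $q\tau^2=\tau/q$. The weight of this one point therefore tends to $-1/2$. Now $\sqrt n\,\widehat\mu(x^*)$ is centered normal with variance $1+\sum_jW_j(x^*)^2\ge 5/4-o(1)$, so it does not converge to $N(0,1)$.

If instead $h_1=1/(4q)$, the hypotheses other than \eqref{window} still hold, but the window at $x^*$ is empty.

\section*{5. Discussion}

Each lemma of the Appendix replaces one technical ingredient of the earlier proofs.

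Lemma \ref{lemW} needs a lower bound on $\mathbf B(x)$ but not its limit. This removes the Riemann sums and the explicit formulas for the weights, and it treats all dimensions and all boundary points at once. The passage from an eigenvalue bound to bounds on the weights is standard; see Tsybakov (2009, Section 1.6).

Lemma \ref{lemS} takes the place of the theorems of Pollard and of Jain and Marcus. The difficulty there is that $M$ has only two moments. The usual remedy is to symmetrize, condition on the curves, and apply an entropy bound to the resulting sub-Gaussian process. We subtract from each increment its square. This creates an exponential moment, and by (A.2) all the sums of squares at a given scale are dominated by one integrable variable. Subtracting squares is a device from the theory of self-normalized sums, and \eqref{elem} is a crude form of inequalities of Bercu and Touati (2008) and Delyon (2009). The resulting bound \eqref{level} is of Nemirovski's type; D\"umbgen et al.\ (2010) review other proofs of such bounds. What remains of chaining is the dyadic telescoping sum from Kolmogorov's continuity theorem.

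Lemma \ref{lemE} replaces the inequalities of Dudley and Borell by a routine discretization. It gives $\log p$ where chaining gives $\log(1/h)$, which costs nothing because the theorem assumes $N/\log p\to\infty$. Both probabilistic lemmas rest on the same classical bound \eqref{max} for a finite maximum; see Boucheron, Lugosi and Massart (2013, Section 2.5).

\section*{A. Proof of Theorem \ref{main}}

We take $n$ so large that $\|h\|\le\frac12$, $p\ge3$ and \eqref{window} holds. Constants $C$ may change from line to line and do not depend on $n$, $p$, $h$ or points of $D$. For $g\in C(D)$ let $\omega(g,\delta)=\sup_{\|x-y\|\le\delta}|g(x)-g(y)|$.

Besides the multivariate CLT we quote one fact, the usual consequence of the Prokhorov and Arzel\`a--Ascoli theorems (see van der Vaart and Wellner, 1996, Section 1.5).
\begin{quote}\it
If the finite-dimensional laws of random elements $X_n$ of $C(D)$ converge weakly, and $\sup_n\E\,\omega(X_n,\delta)\to0$ as $\delta\to0$, then $X_n$ converges weakly in $C(D)$ to a continuous process with the limiting finite-dimensional laws.
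\end{quote}

We first deduce the theorem from the three lemmas proved below. Put $\xi=n^{-1/2}\sum_i\varepsilon_i$ and $\eta(x)=\sum_jW_j(x)\xi_j$. Since the weights sum to one,
\[
\sqrt n\big(\widehat\mu(x)-\mu(x)\big)-S_n(x)
=\sqrt n\sum_jW_j(x)\big(\mu(x_j)-\mu(x)\big)+\sum_jW_j(x)\big(S_n(x_j)-S_n(x)\big)+\eta(x).
\]
By (A.1), $\mu(x_j)-\mu(x)=\nabla\mu(x)^\top(x_j-x)+O(\|x_j-x\|^2)$ uniformly. By Lemma \ref{lemW} the weights cancel the linear term, vanish when $\|x_j-x\|>\|h\|$, and have a bounded absolute sum. Hence
\[
\big\|\sqrt n(\widehat\mu-\mu)-S_n\big\|_\infty\le C\sqrt n\,\|h\|^2+C\,\omega(S_n,\|h\|)+\|\eta\|_\infty ,
\]
and Lemmas \ref{lemS} and \ref{lemE} give \eqref{bound}. By the multivariate CLT, Lemma \ref{lemS} and the quoted criterion, $S_n$ converges weakly to $\mathcal G(0,R)$. The right side of \eqref{bound} tends to zero, so $\sqrt n(\widehat\mu-\mu)$ has the same limit. \qed

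\subsection*{A.1 Local linear weights}

\begin{lemma}\label{lemW}
For all $x,y\in D$ the matrix $\mathbf B(x)$ is invertible, $W_j(x)=0$ if $\|x_j-x\|>\|h\|$, and
\begin{gather}
\sum_jW_j(x)=1,\qquad \sum_jW_j(x)(x_j-x)=0,\label{reproduce}\\
\sum_j|W_j(x)|\le C,\qquad \sum_jW_j(x)^2\le\frac CN,\qquad |W_j(x)-W_j(y)|\le Cp\,\|x-y\|.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
By (A.3), a subinterval of $[0,1]$ of length $L$ contains between $f_{\min}p_kL-1$ and $f_{\max}p_kL+1$ points of the $k$th grid. With \eqref{window} this shows that at most $CN$ of the $K(u_j)$ are nonzero. It also shows that any box in $D$ with sides $rh_k/4$ contains at least $\prod_k(2p_kh_k/\kappa-1)\ge N/\kappa^d$ design points.

Fix $x$ and a Euclidean unit vector $a=(a_0,\dots,a_d)^\top$, and let $g(u)=a^\top\binom1u$. Choose a cube $Q$, each of whose factors is $[0,r]$ or $[-r,0]$, such that $x+hQ\subset D$. Let $|g|$ attain its maximum $m$ over $Q$ at $w$. Evaluation at the vertices gives $|a_0|\le m$ and $r|a_k|\le2m$, so $m\ge r/(2\sqrt{d+1})$. As $g$ is affine, $|g|\ge\frac34m-\frac14m=\frac m2$ on the cube $Q'=\frac34w+\frac14Q\subset Q$. Keeping only the design points in the box $x+hQ'$, we get
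\[
a^\top\mathbf B(x)a=\frac1N\sum_jK(u_j)g(u_j)^2\ \ge\ \frac1{\kappa^d}\cdot\frac{K(0)}2\cdot\frac{m^2}4\ \ge\ \frac1C .
\]
Thus $\mathbf B(x)^{-1}$ exists and is uniformly bounded.

Formula \eqref{weights} now gives the support property and $\sum_jW_j(x)v_j^\top=e_1^\top$, which is \eqref{reproduce}. It also gives $|W_j(x)|\le C/N$. At most $CN$ weights are nonzero, so the first two bounds in \eqref{size} follow.

Finally, $K(u_j)v_j$ and $K(u_j)v_jv_j^\top$ are bounded Lipschitz functions of $u_j$. Since $1/h_k\le p$, they are $Cp$-Lipschitz in $x$. The same is true of $\mathbf B$, because $\mathbf B(x)-\mathbf B(y)$ has at most $CN$ nonzero terms. It is true of $\mathbf B^{-1}$, because $\mathbf B(x)^{-1}-\mathbf B(y)^{-1}=\mathbf B(x)^{-1}(\mathbf B(y)-\mathbf B(x))\mathbf B(y)^{-1}$. By \eqref{weights} it is then true of $W_j$.
\end{proof}

\subsection*{A.2 Modulus of continuity of the sample mean}

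For finitely many integrable random variables $X_t$, Jensen's inequality gives
\begin{equation}\label{max}
\E\max_tX_t\le\E\log\sum_te^{X_t}\le\log\sum_t\E e^{X_t}.
\end{equation}
Also, for every real $u$,
\begin{equation}\label{elem}
e^{u-u^2}\le1+u+u^2,
\end{equation}
because $(1+u+u^2)e^{-u+u^2}\ge(1+u+u^2)(1-u+u^2)=1+u^2+u^4\ge1$.

\begin{lemma}\label{lemS}
For all $n\ge1$ and $0<\delta\le\frac12$, we have $\E\,\omega(S_n,\delta)\le C\delta^\beta\sqrt{\log(1/\delta)}$.
\end{lemma}

\begin{proof}
For $l\ge1$ let $P_l$ be the set of ordered pairs $t=(x,y)$ of points of $D\cap2^{-l}\mathbb{Z}^d$ with $\|x-y\|\le2^{-l}$. It has at most $3^d(2^l+1)^d$ elements. Put
\[
\Delta_l=\max_{(x,y)\in P_l}|S_n(x)-S_n(y)|,\qquad
U_i(t)=2^{l\beta}\sqrt{l/n}\,\big(Z_i(x)-Z_i(y)\big).
\]
For each $t$ the $U_i(t)$ are independent and centered. If $M_i$ is the smallest H\"older constant of $Z_i$, then $\E M_i^2\le\E M^2$ and $U_i(t)^2\le lM_i^2/n$ for all $t$. By \eqref{elem}, the variables $X_t=\sum_i\big(U_i(t)-U_i(t)^2\big)$ satisfy
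\[
\E e^{X_t}\le\prod_{i=1}^n\big(1+\E U_i(t)^2\big)\le e^{l\,\E M^2}.
\]
Since $P_l$ contains each pair in both orders,
\[
2^{l\beta}\sqrt l\,\Delta_l=\max_t\sum_iU_i(t)\le\max_tX_t+\frac ln\sum_iM_i^2 .
\]
Taking expectations and using \eqref{max}, we obtain
\begin{equation}\label{level}
2^{l\beta}\sqrt l\;\E\Delta_l\le\log|P_l|+2l\,\E M^2\le Cl .
\end{equation}

Choose $m\ge1$ with $2^{-m-1}<\delta\le2^{-m}$, and let $\pi_lx=2^{-l}\lfloor2^lx\rfloor$ componentwise. Then $\pi_lx\to x$ and $(\pi_lx,\pi_{l-1}x)\in P_l$. Also $(\pi_mx,\pi_my)\in P_m$ whenever $\|x-y\|\le\delta$. As $S_n$ is continuous, telescoping gives $\omega(S_n,\delta)\le2\sum_{l\ge m}\Delta_l$. By \eqref{level},
\[
\E\,\omega(S_n,\delta)\le C\sum_{l\ge m}\sqrt l\,2^{-l\beta}\le C\sqrt m\,2^{-m\beta}\le C\delta^\beta\sqrt{\log(1/\delta)}.\qedhere
\]
\end{proof}

\subsection*{A.3 Control of the smoothed errors}

\begin{lemma}\label{lemE}
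$\E\|\eta\|_\infty\le C\sqrt{(\log p)/N}$.
\end{lemma}

\begin{proof}
The vector $\xi$ has law $N_p(0,\mathbf V)$. By (A.5) and \eqref{size}, each $\eta(x)$ is centered normal with variance at most $C/N$. Let $G=D\cap p^{-3}\mathbb{Z}^d$ and $\lambda=\sqrt{N\log p}$. Applying \eqref{max} to the variables $\pm\lambda\eta(x)$, $x\in G$, gives
\[
\lambda\,\E\max_{x\in G}|\eta(x)|\le\log\big(2(p^3+1)^d\big)+C\lambda^2/N\le C\log p .
\]
Every point of $D$ lies within $p^{-3}$ of $G$, so the last bound in \eqref{size} yields
\[
\|\eta\|_\infty\le\max_{x\in G}|\eta(x)|+Cp^{-2}\sum_{j=1}^p|\xi_j| .
\]
The last term has expectation at most $C/p$. This is at most $C\sqrt{(\log p)/N}$ because $N\le p$.
\end{proof}

\section*{References}
\begin{description}\small
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\it Ann. Appl. Probab.} {\bf 18}, 1848--1869.

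\item Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities.} Oxford University Press.

\item Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. {\it J. Nonparametr. Stat.} {\bf 24}, 359--377.

\item Degras, D. (2009). Nonparametric estimation of a trend based upon sampled continuous processes. {\it C. R. Acad. Sci. Paris, Ser. I} {\bf 347}, 191--194.

\item Degras, D. (2011). Simultaneous confidence bands for nonparametric regression with functional data. {\it Statist. Sinica} {\bf 21}, 1735--1765. Statements and numbering refer to arXiv:0908.1980.

\item Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. {\it Electron. J. Probab.} {\bf 14}, 752--779.

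\item D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. {\it Amer. Math. Monthly} {\bf 117}, 138--160.

\item Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. {\it J. Funct. Anal.} {\bf 19}, 216--231.

\item Pollard, D. (1990). {\it Empirical Processes: Theory and Applications.} Institute of Mathematical Statistics, Hayward, CA.

\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.

\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.

\item Wilk, K. and Holzmann, H. (2026). Beyond average warming: two-sample inference for dense-sparse functional data reveals changes in intraday temperature patterns. arXiv:2605.27335.
\end{description}

\end{document}
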